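\documentclass[10pt,a4paper]{article}
\usepackage[a4paper,hmargin=32mm,vmargin=35mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem,hyperref}
\setlist[enumerate]{label=(\alph*),itemsep=0ex}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rg}{\mathbb{G}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\qcn}{\omega^{(\gamma)}}
\newcommand{\pmax}{p_{\max}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1:}\ }

\title{Asymptotics and two-point concentration for quasi-cliques\\ in dense inhomogeneous random graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

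\begin{abstract}
For $\gamma\in(0,1)$, the quasi-clique number $\qcn(G)$ is the largest number of vertices in a subgraph of $G$ with edge density at least $\gamma$. Bogerd (2020) found its leading term in an inhomogeneous random graph whose kernel is continuous, maximal on the diagonal, and smaller than $\gamma$, and suggested that it is concentrated on two values. We consider any measurable kernel that is bounded away from zero. We determine the range of $\gamma$ in which $\qcn(G)$ is logarithmic, and give a variational formula for its leading term. Throughout this range, we prove concentration on two consecutive integers whenever the kernel is also a uniform limit of step functions, which covers continuous kernels and stochastic block models. Under Bogerd's assumptions we identify the two integers.
\end{abstract}

\section{Introduction}
Consider a simple graph $G=(V,E)$, and for $S\subseteq V$ write $e(S)$ for the number of edges with both ends in $S$. The set $S$ is a \emph{clique} if $e(S)=\binom{|S|}{2}$. Since a community in a network rarely contains every possible edge, one often asks only that $e(S)\ge\gamma\binom{|S|}{2}$, in which case $S$ is a \emph{$\gamma$-quasi-clique} \cite{APR}.

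Computing the largest quasi-clique is NP-hard \cite{PVBB}, but in random graphs its size can be predicted. In a dense Erd\H{o}s--R\'enyi random graph, the size of the largest clique is concentrated on two consecutive integers \cite{BE,Mat}, and Balister, Bollob\'as, Sahasrabudhe and Veremyev \cite{BBSV} proved the same for quasi-cliques. For cliques in inhomogeneous random graphs, Dole\v{z}al, Hladk\'y and M\'ath\'e \cite{DHM} found the leading term for kernels bounded away from zero, and two-point concentration was proved for rank-1 models in \cite{BCH}.

Less is known about quasi-cliques in inhomogeneous random graphs. Bogerd \cite{Bog} found the leading term when the kernel is continuous, its maximum lies on the diagonal, and $\gamma$ exceeds this maximum. He also raised the question of two-point concentration. Bet, Bogerd and Jacquier \cite{BBJ} need continuity only at the maximum, and explain why the method does not reach a maximum off the diagonal. In this paper we take $\gamma<1$ and obtain the leading term for every measurable kernel bounded away from zero, whenever it is logarithmic. We then answer Bogerd's question affirmatively for $\gamma<1$, for a class of kernels considerably larger than the one in \cite{Bog}.

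\section{Model and results}
A \emph{kernel} is a symmetric measurable function $\kappa:[0,1]^2\to(0,1)$. The random graph $G\sim\rg(n,\kappa)$ has vertex set $[n]$, and its vertices receive independent weights $W_i\sim\mathrm{Unif}(0,1)$. Given the weights, the pairs $ij$ are edges independently with probabilities $p_{ij}\coloneqq\kappa(W_i,W_j)$. Let $\qcn(G)$ be the size of the largest $\gamma$-quasi-clique. Throughout the paper, $\kappa$ and $\gamma$ are fixed and satisfy
\begin{equation}\label{eq:standing}
p_0\coloneqq\inf\kappa>0\qquad\text{and}\qquad 0<\gamma<1\,.
\end{equation}
The first condition holds for every continuous kernel. For $\gamma=1$, which we do not treat, the leading term is given in \cite{DHM}.

Let $D(q,p)\coloneqq q\log\frac qp+(1-q)\log\frac{1-q}{1-p}$. A \emph{profile} is a pair $(\nu,q)$, where $\nu$ is a probability measure on $[0,1]$ with bounded density and $q$ is a symmetric measurable function with $\kappa\le q\le1$. It describes a subgraph whose weights follow $\nu$ and whose edges follow $q$. Define
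\begin{align}
R(\nu,q)&\coloneqq\sup_{A:\,\nu(A)>0}\frac1{\nu(A)}\int_{A\times A}D(q,\kappa)\,d\nu^2\,,\label{eq:R}\\
J(\gamma)&\coloneqq\inf\Bigl\{R(\nu,q):\int q\,d\nu^2\ge\gamma\Bigr\}\,,\qquad
p_*\coloneqq\sup_\nu\int\kappa\,d\nu^2\,.\notag
\end{align}
Our first result shows that $p_*$ is the threshold for logarithmic growth and that $J(\gamma)$ gives the constant.

\begin{theorem}\label{thm:first}
Assume \eqref{eq:standing}. If $\gamma>p_*$, then $0<J(\gamma)<\infty$ and
\[
\frac{\qcn(G)}{\log n}\to\frac{2}{J(\gamma)}\qquad\text{in probability, as }n\to\infty\,.
\]
If $\gamma\le p_*$, then $\qcn(G)/\log n\to\infty$ in probability.
\end{theorem}

A \emph{step kernel} is constant on each product $I_s\times I_t$, for some finite measurable partition $I_1,\dots,I_m$ of $[0,1]$. We call $\kappa$ \emph{regular} if it is a uniform limit of step kernels. The following is our main result.

\begin{theorem}\label{thm:two}
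Assume \eqref{eq:standing}, and let $\kappa$ be regular and $\gamma>p_*$. Then there are integers $k_n\sim2\log(n)/J(\gamma)$ such that
\[
\P\bigl(\qcn(G)\in\{k_n,k_n+1\}\bigr)\to1\,,\qquad\text{as }n\to\infty\,.
\]
\end{theorem}

Regular kernels include continuous kernels, stochastic block models, and rank-1 kernels $\varphi(x)\varphi(y)$ with $\varphi$ measurable. In this generality we locate $k_n$ only to first order. In the setting of \cite{Bog} we can locate it exactly.

\begin{theorem}\label{thm:loc}
Let $\kappa$ be continuous with maximum $\pmax=\kappa(c,c)$, and let $\pmax<\gamma<1$. Then $p_*=\pmax$ and $J\coloneqq J(\gamma)=D(\gamma,\pmax)$. Moreover:
\begin{enumerate}
\item Theorem~\ref{thm:two} holds with $k_n=\max\{k:\mu_k\ge\sqrt n\}$, where $\mu_k$ is the expected number of $\gamma$-quasi-cliques of size $k$ in $G$.
\item Suppose that $(c,c)$ is the only maximizer, that $0<c<1$, and that
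$\kappa(c+s,c+t)=\pmax-a(s^2+t^2)-2bst+o(s^2+t^2)$ with $a>|b|$. Put $\lambda\coloneqq\frac{\gamma-\pmax}{\pmax(1-\pmax)}$ and
\[
w_n\coloneqq\frac2J\Bigl(\log n-\frac32\log\log n+\log\frac{\e J}2+\frac12\log\frac{\pi J}{2\lambda a}\Bigr)\,.
\]
Then $\P\bigl(w_n-\epsilon<\qcn(G)<w_n+1+\epsilon\bigr)\to1$ for every $\epsilon>0$.
\end{enumerate}
\end{theorem}

The identity $J=D(\gamma,\pmax)$ shows that Theorem~\ref{thm:first} contains the theorem of \cite{Bog} for $\gamma<1$. The formula for cliques in \cite{DHM} corresponds to using only $A=[0,1]$ in \eqref{eq:R}. Write $J_0(\gamma)$ for the resulting infimum. The next example shows that $J_0$ can give the wrong constant for quasi-cliques, and that our results apply to values of $\gamma$ below $\sup\kappa$.

\begin{example}
Take two blocks, with edge probability $1/2$ inside the first, $\epsilon$ inside the second, and $1-\epsilon$ between them. Let $\gamma=3/4$ and $\epsilon\to0$, so that $p_*\to2/3$. For $u\in[1/2,1]$, let $q_u\in[2/3,1]$ solve $u^2q_u+2u(1-u)=3/4$. Giving mass $u$ to the first block, and letting $q$ take the respective values $q_u,\epsilon,1$, shows that $\limsup J_0\le\min_u u^2D(q_u,1/2)$.

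On the other hand, $D(q,\epsilon)\ge q\log(1/\epsilon)-\log2$. So in a profile with bounded $R$, the pairs inside the second block contribute $o(1)$ to $\int q\,d\nu^2$. Taking $A$ to be the first block and using Jensen's inequality gives $\liminf J\ge\min_u uD(q_u,1/2)$. This minimum is positive, and it is not attained at $u=1$ because $q_{3/4}<q_1$. Hence $J>J_0$ for small $\epsilon$.
\end{example}

To prove Theorem~\ref{thm:two}, we first show that the largest number of edges on $k$ vertices has variance $O(\log n)$. If two-point concentration failed, some nearly densest $k$-set could then be extended by a vertex with about $\gamma k$ neighbors in it. We show that this requires a single such set to attract new vertices so often that a slightly larger random graph violates Theorem~\ref{thm:first}.

Several ingredients have precedents. The passage to Lebesgue points is from \cite{DHM}, truncated likelihood ratios are used as in \cite{AV}, and the flat sets in the proof of Theorem~\ref{thm:loc} are adapted from \cite{BBSV}. Improving a variance bound by a logarithmic factor goes back to \cite{Tal,FS}. Lemma~\ref{lem:container} is an elementary relative of \cite[Lemma~2.3]{DEZ} and of the selector process theorem \cite{PP}, and describing a set by a small sample follows \cite{KW,AKK}. Akhmejanova and Kozhevnikov \cite{AK} also prove two-point concentration by comparing consecutive sizes. Their argument is different, and concerns sparse induced subgraphs of Erd\H{o}s--R\'enyi random graphs.

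\section{Proofs}
We write whp for ``with probability tending to one''. The \emph{data} of a vertex set are its weights and the graph it induces, and conditioning on a subgraph always includes its weights. Let $d(v,T)$ be the number of neighbors of $v$ in $T$, and let $M_k(G)\coloneqq\max_{|S|=k}e(S)$. Deleting a vertex of minimum degree does not decrease the edge density, so $\qcn(G)\ge k$ if and only if $M_k(G)\ge\gamma\binom k2$.

Put $L\coloneqq\log(1/p_0)$ and $D_+(q,p)\coloneqq D(q\vee p,p)$. For $p\ge p_0$, this function is at most $L$ and is $(1/p_0)$-Lipschitz in $p$. We also use that two independent uniform $k$-subsets of $[n]$ share exactly $j$ vertices with probability at most $(k^2/n)^j$.

\begin{lemma}\label{lem:J}
The function $J$ is nondecreasing, at most $L$, and locally Lipschitz on $(0,1)$. It vanishes for $\gamma\le p_*$, and $J(\gamma)\ge D(\gamma,p_*)$ for $\gamma>p_*$.
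\end{lemma}
\begin{proof}
The first two claims are clear. By convexity, $D((1-t)q+t,\kappa)\le D(q,\kappa)+tL$ for $t\in[0,1]$. Hence $J(\gamma+t(1-\gamma))\le J(\gamma)+tL$, which gives the third. Taking $q=\kappa$ shows that $J(\gamma)=0$ for $\gamma<p_*$, and continuity covers $\gamma=p_*$. The last claim follows from $A=[0,1]$ and the joint convexity of $D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:first}}
Let $k=\lceil\tau\log n\rceil$ for a constant $\tau>0$. By Lemma~\ref{lem:J}, it suffices to show that whp $\qcn(G)<k$ if $\tau J(\gamma)>2$, and whp $\qcn(G)\ge k$ if $\tau J(\gamma)<2$.

\step{Upper bound}
Choose $\beta>1$ and $\gamma'<\gamma$ with $2\beta/\tau<J(\gamma')$, and put $h=\beta\log n$. For a $k$-set $S$, let $\Theta(S)$ be the maximum of $\sum_{ij\subseteq S}q_{ij}$ over all $q_{ij}\in[0,1]$ satisfying
\begin{equation}\label{eq:program}
\sum_{ij\subseteq A}D(q_{ij},p_{ij})\le h|A|\qquad\text{for all nonempty }A\subseteq S\,,
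\end{equation}
where the sums run over unordered pairs. We claim that $\Theta(S)\le\gamma'k^2/2$ almost surely.

Almost surely the weights are distinct points of $(0,1)$, and each $(W_i,W_j)$ with $i\ne j$ is a Lebesgue point of $\kappa$. For small $r$, let $\nu$ be uniform on the union of the intervals $I_i=[W_i-r,W_i+r]$, $i\in S$. Given an optimal $(q_{ij})$, set $q=q_{ij}\vee\kappa$ on $I_i\times I_j$ for $i\neq j$, and $q=\kappa$ elsewhere. For measurable $B\subseteq[0,1]$, put $b_i=k\nu(B\cap I_i)\in[0,1]$. Then
\[
\int_{B\times B}D(q,\kappa)\,d\nu^2\le\frac2{k^2}\sum_{ij\subseteq S}b_ib_jD(q_{ij},p_{ij})+\epsilon_r\le\frac{2h}k\nu(B)+\epsilon_r\,,
\]
where $\epsilon_r\to0$ as $r\to0$, uniformly in $B$. The second inequality is \eqref{eq:program} averaged over a random set $A$ containing each $i$ independently with probability $b_i$. The integral is also at most $L\nu(B)^2$. Hence $R(\nu,q)\le2h/k+\sqrt{L\epsilon_r}<J(\gamma')$ for small $r$. It follows that $2\Theta(S)/k^2\le\int q\,d\nu^2<\gamma'$, as claimed.

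Next we pass to the dual problem. For $y\ge0$, let $\psi(y,p)\coloneqq\max_{q\in[0,1]}(q-yD(q,p))$. This is nonnegative and nonincreasing in $y$, and it equals $y\log(1-p+p\e^{1/y})$ for $y>0$. The constraints \eqref{eq:program} are convex and hold strictly at $q_{ij}=p_{ij}$. Lagrange duality therefore gives multipliers $z_A\ge0$ with
\[
\Theta(S)=h\sum_Az_A|A|+\sum_{ij\subseteq S}\psi\Bigl(\sum_{A\ni i,j}z_A,\,p_{ij}\Bigr)\,.
\]
Let $y_i$ be $\sum_{A\ni i}z_A$ rounded up to a positive multiple of $1/k$. Then
\begin{equation}\label{eq:dual}
h\sum_{i\in S}y_i+\sum_{ij\subseteq S}\psi(y_i\wedge y_j,p_{ij})\le\Theta(S)+h\,.
\end{equation}
In particular, each $y_i$ lies in $\Gamma\coloneqq\{1/k,2/k,\dots,k^2\}$.

Let $G_{ij}$ be the indicator of the edge $ij$. For any $A\subseteq[n]$ and any fixed $y\in\Gamma^A$, the variable
\[
\Lambda(A,y)\coloneqq\sum_{ij\subseteq A}\frac{G_{ij}-\psi(y_i\wedge y_j,p_{ij})}{y_i\wedge y_j}
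\]
satisfies $\E[\e^{\Lambda(A,y)}]=1$. By Markov's inequality, the probability that $\Lambda(A,y)>h|A|$ for some $A$ and $y$ is at most $\sum_{j\ge1}(k^3n^{1-\beta})^j\to0$. Outside this event, take any $k$-set $S$ with its vector $y$ from \eqref{eq:dual}, and let $A_t=\{i\in S:y_i>t\}$. Then
\[
e(S)-\sum_{ij\subseteq S}\psi(y_i\wedge y_j,p_{ij})=\int_0^\infty\Lambda(A_t,y|_{A_t})\,dt\le h\sum_{i\in S}y_i\,.
\]
Thus $e(S)\le\Theta(S)+h\le\gamma'k^2/2+h<\gamma\binom k2$ for large $n$.

\step{Lower bound}
By continuity of $J$, there are a profile $(\nu,q)$ and $\beta\in(0,1/2)$ with $\int q\,d\nu^2>\gamma$ and $\tau R/2<1-2\beta$, where $R=R(\nu,q)$. Let $f$ be the density of $\nu$. Let $\Q$ be the law of the data of $[k]$ when the weights are drawn from $\nu$ and the edges from $q$. The likelihood ratio of $\Q$ to $\P$ for the data of $A\subseteq[k]$ is
\[
\Phi_A=\prod_{i\in A}f(W_i)\prod_{ij\subseteq A}\e^{\ell_{ij}}\,.
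\]
Here $\e^{\ell_{ij}}$ is $q_{ij}/p_{ij}$ for an edge and $(1-q_{ij})/(1-p_{ij})$ for a non-edge, with $q_{ij}=q(W_i,W_j)$. We claim that for each $\epsilon>0$, whp under $\Q$,
\begin{equation}\label{eq:lr}
\log\Phi_A\le Rk|A|/2+4\epsilon k^2\qquad\text{for all }A\subseteq[k]\,.
\end{equation}

Given the weights, the $\ell_{ij}$ are independent and at most $L$, with means $D(q_{ij},p_{ij})$ and second moments at most $L^2+1$. By Bernstein's inequality and a union bound over $2^k$ sets, whp $\sum_{ij\subseteq A}\ell_{ij}\le\sum_{ij\subseteq A}D(q_{ij},p_{ij})+\epsilon k^2$ for all $A$. Approximate $D(q,\kappa)$ within $\epsilon$ in $L^1(\nu^2)$ by a symmetric step function $\bar D\ge0$ with parts $I_1,\dots,I_m$. By the law of large numbers, whp $\sum_{ij}|D(q_{ij},p_{ij})-\bar D(W_i,W_j)|\le\epsilon k^2$ and each $I_s$ contains $k\nu(I_s)+o(k)$ weights. Given $A$, choose $B\subseteq[0,1]$ such that $\nu(B\cap I_s)$ is $\nu(I_s)$ times the fraction of the vertices with weight in $I_s$ that belong to $A$. Then, uniformly in $A$, we have $k\nu(B)=|A|+o(k)$ and
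\[
\sum_{ij\subseteq A}\bar D(W_i,W_j)\le\frac{k^2}2\int_{B\times B}\bar D\,d\nu^2+o(k^2)\le\frac{k^2}2\bigl(R\nu(B)+\epsilon\bigr)+o(k^2)\,.
\]
Since $f$ is bounded, \eqref{eq:lr} follows.

Call a $k$-set $S$ \emph{good} if it is a $\gamma$-quasi-clique and $\Phi_A\le n^{(1-\beta)|A|}$ for all $A\subseteq S$. For $|A|\ge\log(n)/(2L)$, this inequality follows from \eqref{eq:lr} with $\epsilon$ small. For smaller $A$, it follows from $\log\Phi_A\le|A|\log\|f\|_\infty+L|A|^2/2$. As $\int q\,d\nu^2>\gamma$, the set $[k]$ is good whp under $\Q$.

In $G$, let $Z$ be the average of $Z_S\coloneqq\Phi_S\mathbf 1\{S\text{ is good}\}$ over all $k$-sets $S$. Then $\E[Z]=\Q([k]\text{ is good})\to1$. Given the data of $A=S\cap S'$, the variables $Z_S$ and $Z_{S'}$ are independent. Their conditional means are at most $\Phi_A$, and vanish if $\Phi_A>n^{(1-\beta)|A|}$. Hence $\E[Z_SZ_{S'}]\le n^{(1-\beta)|A|}$ and
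\[
\E[Z^2]\le\sum_{j\ge0}(k^2n^{-\beta})^j\to1\,.
\]
Therefore $\P(\qcn(G)\ge k)\ge\P(Z>0)\ge\E[Z]^2/\E[Z^2]\to1$.\qed

\subsection{Proof of Theorem~\ref{thm:two}}
We need two lemmas. The first is the only place where regularity is used.

\begin{lemma}\label{lem:var}
If $\kappa$ is regular and $2\le k=O(\log n)$, then $\Var(M_k(G))=O(\log n)$.
\end{lemma}
\begin{proof}
Generate the edges from independent uniform variables $U_{ij}$, and group $W_i$ with $(U_{ji})_{j<i}$. Since $M_k(G-i)$ does not depend on the $i$th group, the Efron--Stein inequality \cite[Chapter~3]{BLM} and symmetry give
\[
\Var(M_k(G))\le n\,\E[\Delta^2]\,,\qquad\text{where }\Delta\coloneqq M_k(G)-M_k(H)\,,\quad H\coloneqq G-v\,,\quad v\coloneqq n\,.
\]
We have $0\le\Delta\le k$. Also $\P(\Delta>0)\le k/n$, since $\Delta>0$ means that $v$ lies in every densest $k$-set. Put $\rho(x)\coloneqq\P(\Delta>0\mid H,W_v=x)$ and $\bar\rho\coloneqq\int_0^1\rho(x)\,dx$.

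For a function $f$ of one Bernoulli variable, the logarithmic Sobolev inequality gives $\Ent(f^2)\le(f(1)-f(0))^2$, where $\Ent(Y)=\E[Y\log Y]-\E[Y]\log\E[Y]$ \cite[Chapter~5]{BLM}. Let $\xi$ be a vector of independent Bernoulli variables with means at least $p_0$, and let $\xi^i$ be $\xi$ with its $i$th coordinate set to zero. Subadditivity of entropy gives
\[
\Ent(f(\xi)^2)\le p_0^{-1}\sum_i\E\bigl[(f(\xi)-f(\xi^i))^2\bigr]\,.
\]
By Jensen's inequality, the left side is at least $\E[f^2]\log(1/\P(f\ne0))$. We apply this to $\Delta$ as a function of the edges at $v$. Deleting one such edge changes $\Delta$ by at most one, and only if $\Delta>0$ and the edge lies in every densest $k$-set. Hence
\begin{equation}\label{eq:lsi}
\E[\Delta^2\mid H,W_v=x]\le\frac{4k\rho(x)}{p_0\log n}\qquad\text{whenever }\rho(x)\le n^{-1/4}\,.
\end{equation}

It remains to show that $\rho(W_v)$ is rarely larger. Fix $\epsilon>0$ such that $(1-\epsilon)^k\ge n^{-1/8}$. By regularity, there is a finite partition of $[0,1]$ such that $\kappa(x',\cdot)\ge(1-\epsilon)\kappa(x,\cdot)$ for $x,x'$ in the same part. The edges at a vertex of weight $x'$ thus dominate those at a vertex of weight $x$ after each of the latter is deleted independently with probability $\epsilon$. The event $\Delta>0$ is witnessed by fewer than $k$ edges at $v$, so $\rho(x')\ge n^{-1/8}\rho(x)$. Almost surely $W_v$ lies in a part of positive measure. Integrating over this part gives $\rho(W_v)\le n^{1/4}\bar\rho$ for large $n$.

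Now partition $[n-1]$ into sets $V_1,\dots,V_k$ of size at least $n/(2k)$. For $u\in V_j\cup\{v\}$, let $Y_j(u)$ be the maximum of $e(T\cup\{u\})$ over $(k-1)$-sets $T\subseteq[n-1]\setminus V_j$. Given the data of $[n-1]\setminus V_j$, these variables are independent with a common distribution function $F_j$. This is also the distribution function of $Y_j(v)$ given $H$. Every $(k-1)$-set misses some $V_j$, so $\Delta>0$ implies $Y_j(v)>\max_{u\in V_j}Y_j(u)$ for some $j$. Therefore
\[
\bar\rho\le\sum_{j=1}^k\min_{u\in V_j}\bigl(1-F_j(Y_j(u))\bigr)\,.
\]
The $j$th term exceeds $t$ with probability at most $(1-t)^{|V_j|}$. Consequently
\[
\P\bigl(\rho(W_v)>n^{-1/4}\bigr)\le\P\bigl(\bar\rho>n^{-1/2}\bigr)\le k\exp\bigl(-\sqrt n/(2k^2)\bigr)\,.
\]
Together with \eqref{eq:lsi} and $\E[\rho(W_v)]\le k/n$, this gives $n\,\E[\Delta^2]\le4k^2/(p_0\log n)+o(1)$.
\end{proof}

\begin{lemma}\label{lem:container}
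Let $\Q$ be a probability measure on a family $\mathcal N$ of subsets of a finite set $\Omega$, each of size at most $m$. Let $X$ contain each element of $\Omega$ independently with probability $\delta\in(0,1)$, and let $s\ge1$ be an integer. Suppose that, with probability at least $1/2$, we have $|N\cap X|<s$ for all $N\in\mathcal N$. Then there is a set $C\subseteq\Omega$ with
\[
|C|\le32ms^2/\delta\qquad\text{and}\qquad\Q\bigl(|N\setminus C|<s\bigr)\ge\tfrac12\bigl(\delta/(4s)\bigr)^s\,.
\]
\end{lemma}
\begin{proof}
Suppose not, and put $\delta_0=\delta/s$ and $\beta=\delta_0/(32s)$. We may assume that $X$ contains independent random sets $X_1,\dots,X_s$, each sampled with probability $\delta_0$. Write $X_{\le i}=X_1\cup\dots\cup X_i$. Say that stage $i$ succeeds if either $|N\cap X_{\le i}|\ge s$ for some $N\in\mathcal N$, or $\Q(|N\cap X_{\le i}|\ge i)\ge(\delta_0/4)^i$. Stage $0$ succeeds. We show that if stage $i<s$ succeeds, then stage $i+1$ fails with conditional probability at most $1/(4s)$. Stage $s$ then succeeds with probability at least $3/4$, contrary to the hypothesis.

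We may assume that the first alternative fails at stage $i$. Let $\Q_i$ be $\Q$ conditioned on $|N\cap X_{\le i}|\ge i$, and let $C=\{x:\Q_i(x\in N)\ge\beta\}$. Then $|C|\le m/\beta=32ms^2/\delta$, so our supposition gives $\Q_i(|N\setminus C|\ge s)\ge1/2$. For each $N$ with $|N\setminus C|\ge s$, choose $x(N)\in N\setminus(C\cup X_{\le i})$. The numbers $w_x=\Q_i(x(N)=x)$ are at most $\beta$ and sum to at least $1/2$. So $Z=\sum_{x\in X_{i+1}}w_x$ has mean at least $\delta_0/2$ and variance at most $\beta\,\E[Z]$. By Chebyshev's inequality, $\P(Z<\delta_0/4)\le8\beta/\delta_0=1/(4s)$. If $Z\ge\delta_0/4$, then stage $i+1$ succeeds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $\alpha_n\coloneqq\max_k\min\{\P(\qcn(G)<k),\P(\qcn(G)>k)\}$, and let $k_n$ be the least integer with $\P(\qcn(G)\le k_n)>\alpha_n$. Then $\P(\qcn(G)<k_n)\le\alpha_n$ and $\P(\qcn(G)>k_n+1)\le\alpha_n$. In view of Theorem~\ref{thm:first}, it suffices to show that $\alpha_n\to0$.

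Suppose instead that, along a subsequence, $\P(\qcn(G)<k)$ and $\P(\qcn(G)>k)$ are both bounded away from zero for some $k=k(n)$. Theorem~\ref{thm:first} gives $k\sim2\log(n)/J(\gamma)$. Put $g=\lceil k^{2/3}\rceil$. By Lemma~\ref{lem:var}, both $M_k(G)$ and $M_{k+1}(G)$ are whp within $g/2$ of their means. Hence whp
\begin{equation}\label{eq:squeeze}
M_k(G)\le\gamma\tbinom k2+g\qquad\text{and}\qquad M_{k+1}(G)\ge\gamma\tbinom{k+1}2-g\,.
\end{equation}

Call a $k$-set $T$ \emph{balanced} if $|e(T)-\gamma\binom k2|\le g$ and $d(u,T)\ge\gamma k-3g$ for all $u\in T$. Say that $v\notin T$ \emph{extends} $T$ if $d(v,T)\ge\gamma k-2g$. Under \eqref{eq:squeeze}, every vertex $u$ of a densest $(k+1)$-set $S$ satisfies $d(u,S)=e(S)-e(S\setminus\{u\})\ge\gamma k-2g$. Deleting a vertex of minimum degree leaves at least $\frac{k-1}{k+1}e(S)\ge\gamma\binom k2-g$ edges. Therefore
\begin{equation}\label{eq:extends}
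\text{whp some vertex of $G$ extends a balanced set.}
\end{equation}
We will show that this is false.

\step{Three typical properties}
By Lemma~\ref{lem:J}, $J(\gamma-8\eta^2)=J(\gamma)-O(\eta^2)$. So we can fix $\eta\in(0,\gamma/3)$ with $\gamma-8\eta^2>p_*$ and
\begin{equation}\label{eq:eta}
\frac{1+\eta/2}{J(\gamma-8\eta^2)}<\frac{1+\eta}{J(\gamma)}\,.
\end{equation}
Say that $u\notin T$ is \emph{close} to $T$ if $d(u,T)\ge(\gamma-3\eta)k$. We claim that whp $G$ and its weights have the following properties.
\begin{enumerate}
\item Every balanced set has fewer than $\eta k$ close vertices.
\item For every balanced set $T$, a new vertex with freshly sampled weight and edges is close to $T$ with probability at most $n^{-1-\eta/4}$.
\item Let $X$ contain each pair of vertices independently with probability $\delta=k^{-3}$. With probability at least $1/2$, no balanced set has more than $2g$ of its non-edges in $X$.
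\end{enumerate}

Extend $G$ to $G^+\sim\rg(\lceil n^{1+\eta/2}\rceil,\kappa)$. A balanced set together with $\lceil\eta k\rceil$ close vertices has edge density at least
\[
\frac{\gamma+2\eta(\gamma-3\eta)}{(1+\eta)^2}-o(1)\ge\gamma-8\eta^2\,.
\]
By \eqref{eq:eta} and Theorem~\ref{thm:first}, whp $G^+$ contains no such configuration. This gives (a). It also gives (b): if (b) fails for $T$, then with conditional probability $1-o(1)$ at least $\eta k$ of the additional vertices are close to $T$.

For (c), note that $G\cup X\sim\rg(n,\kappa')$ with $\kappa\le\kappa'\le\kappa+\delta$. Deleting each edge independently with probability $1-\kappa/\kappa'\le\delta/p_0$ produces a sample of $\rg(n,\kappa)$, and leaves a given $k$-set intact with probability at least $1/2$. So, by \eqref{eq:squeeze},
\[
\P\bigl(M_k(G\cup X)>\gamma\tbinom k2+g\bigr)\le2\,\P\bigl(M_k(G)>\gamma\tbinom k2+g\bigr)\to0\,.
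\]
If (c) fails for $G$, the event on the left has conditional probability at least $1/2$. This proves the claim.

\step{Reduction to a small vertex set}
Properties (a)--(c) pass to induced subgraphs. Fix a vertex $v$, and condition on a graph $H=G-v$ that has these properties. Let $\alpha(H)$ be the probability that $v$ extends a balanced set of $H$, and suppose that $\alpha(H)>0$. Conditionally on this event, let $\Q$ be the law of the lexicographically first such set $T$.

By (c), Lemma~\ref{lem:container} applies to the set of non-edges of $T$, with $m=\binom k2$ and $s=2g+1$. Let $B$ be the set of endpoints of the pairs in $C$, so that $|B|\le k^7$ for large $n$. Let $\mathcal T$ be the family of balanced sets with at most $2g$ non-edges outside $C$. Then $\Q(\mathcal T)\ge\e^{-O(g\log k)}$.

For $T\in\mathcal T$, the numbers $d(u,T)-(\gamma k-3g)$, $u\in T$, are nonnegative and sum to at most $5gk$. A vertex of $T\setminus B$ has at most $2g$ non-neighbors in $T$, so it contributes at least $(1-\gamma)k$ to this sum. Hence $|T\setminus B|\le5g/(1-\gamma)=o(k)$.

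\step{Reduction to a single balanced set}
For a sequence $F\in B^g$, let $d_F(u)$ be the fraction of its entries adjacent to $u$, and put $B_F=\{u\in B:d_F(u)\ge\gamma-2\eta\}$. To every $T\in\mathcal T$ we can assign a sequence $F$ such that
\[
|d_F(u)-d(u,T)/k|\le\eta\qquad\text{for all }u\in B\,.
\]
Indeed, by Hoeffding's inequality, $g$ independent uniform samples from $T\cap B$ fail with probability at most $2k^7\e^{-g\eta^2/2}<1$. For this sequence $T\cap B\subseteq B_F$, and every vertex of $B_F\setminus T$ is close to $T$. Thus $|B_F\setminus T|<\eta k$ by (a).

There are at most $k^{7g}$ sequences. So some $F$ is assigned to all members of a family $\mathcal T_0\subseteq\mathcal T$ with $\Q(\mathcal T_0)\ge\e^{-O(g\log k)}=n^{-o(1)}$. Fix $T_0\in\mathcal T_0$, and note that these choices depend only on $H$. Every $T\in\mathcal T_0$ satisfies
\[
|T\setminus T_0|\le|T\setminus B|+|B_F\setminus T_0|\le2\eta k\,.
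\]
So if $v$ extends a member of $\mathcal T_0$, then $v$ is close to $T_0$. By (b), $\alpha(H)\,\Q(\mathcal T_0)\le n^{-1-\eta/4}$, and hence $\alpha(H)\le n^{-1-\eta/4+o(1)}$ uniformly in $H$.

Summing over $v$, the probability that $G$ satisfies (a)--(c) and some vertex extends a balanced set is at most $n^{-\eta/4+o(1)}$. This contradicts \eqref{eq:extends}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:loc}}
Write $p=\pmax$. Taking $\nu$ uniform on a shrinking interval containing $c$, and $q\equiv\gamma$, gives $p_*=p$ and $J\le D(\gamma,p)$. Lemma~\ref{lem:J} gives equality.

Let $\cE_k$ be the event that $[k]$ is a $\gamma$-quasi-clique, so that $\mu_k=\binom nk\P(\cE_k)$. Put $\theta=\log\frac{\gamma(1-p)}{p(1-\gamma)}$, and let $\lambda$ be as in part (b). A Bernoulli variable $\xi$ with mean $x$ satisfies $\E[\e^{\theta(\xi-\gamma)}]=\e^{-J}(1-\lambda(p-x))$. Hence
\begin{equation}\label{eq:chernoff}
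\P(\cE_k\mid W_1,\dots,W_k)\le\exp\Bigl(-J\tbinom k2-\lambda\sum_{ij\subseteq[k]}(p-p_{ij})\Bigr)\,.
\end{equation}
Restricting the weights to a short interval containing $c$, and using Cram\'er's theorem, gives a matching lower bound. Thus
\begin{equation}\label{eq:rough}
\P(\cE_k)=\exp\bigl(-J\tbinom k2+o(k^2)\bigr)\,.
\end{equation}
In particular, the integer $k_n$ in part (a) satisfies $k_n\sim2\log(n)/J$.

\step{Adding one vertex}
Fix a small $\beta>0$. By \eqref{eq:chernoff} and \eqref{eq:rough}, conditionally on $\cE_k$ we have $\sum_{ij\subseteq[k]}(p-p_{ij})\le\beta^2k^2/2$ whp. Then some $u\in[k]$ has $p_{uj}\ge p-\beta$ for at least $(1-2\beta)k$ vertices $j\in[k]$. By uniform continuity, with probability bounded away from zero $W_{k+1}$ is so near $W_u$ that $p_{k+1,j}\ge p-2\beta$ for all these $j$. Applying Cram\'er's theorem to the event $d(k+1,[k])\ge\gamma k$, and letting $\beta\to0$, we obtain
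\begin{equation}\label{eq:ratio}
\P(\cE_{k+1})\ge\e^{-Jk+o(k)}\,\P(\cE_k)\,.
\end{equation}

For a bound in the other direction, double counting the ways to add one edge gives
\[
(r+1)\,\P\bigl(e([k])=r+1\bigr)\le\bigl(\tbinom k2-r\bigr)\tfrac p{1-p}\,\P\bigl(e([k])=r\bigr)\,.
\]
So for $r\ge\gamma\binom k2$, each of these probabilities is at most $\e^{-\theta}$ times the previous one. Combining this with the Chernoff bound for the degree of $k+1$, we get, for $0\le x\le\gamma$,
\begin{equation}\label{eq:degree}
\P\bigl(\cE_{k+1},\,d(k+1,[k])=xk\bigr)\le\e^\theta\,\P(\cE_k)\exp\bigl(-k[D_+(x,p)+\theta(\gamma-x)]\bigr)\,.
\end{equation}
The expression in square brackets decreases strictly on $[0,\gamma]$ to the value $J$. If $\cE_{k+1}$ holds and all degrees exceed $\gamma k$, then deleting a vertex of minimum degree leaves a quasi-clique. This case therefore has probability at most $(k+1)\e^{-Jk}\P(\cE_k)$. Summing \eqref{eq:degree} over vertices and degrees shows that \eqref{eq:ratio} is an equality. Hence
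\begin{equation}\label{eq:drop}
\mu_{k+1}=n^{-1+o(1)}\mu_k\qquad\text{whenever }k\sim2\log(n)/J\,.
\end{equation}

\step{Second moment}
Let $k\sim2\log(n)/J$ and $\mu_k\to\infty$. We show that whp $\qcn(G)\ge k$. Fix a sufficiently small $\beta>0$, and then a sufficiently small $\epsilon\in(0,\beta)$. Call a quasi-clique $S$ of size $k$ \emph{flat} if its minimum degree is at least $(\gamma-\epsilon)k$ and $e(A)\le\gamma\binom{|A|}2+\epsilon k^2$ for all $A\subseteq S$.

Given $\cE_k$, the degree condition holds whp by \eqref{eq:ratio} and \eqref{eq:degree}. The event that $\cE_k$ holds and a given set $A$ violates the second condition is increasing, so its probability is at most its probability in $\rg(k,p)$. Changing measure to $\rg(k,\gamma)$ and using Hoeffding's inequality bounds this by $\exp(-J\binom k2-4\epsilon^2k^2)$. By \eqref{eq:rough} and a union bound, the number $Z$ of flat sets satisfies $\E[Z]\sim\mu_k$.

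Condition on the data of a flat set $S$. Let $S'$ be a $k$-set, put $A=S\cap S'$ and $j=|A|$, and let $P$ be the conditional probability that $S'$ is flat.
\begin{itemize}
\item Suppose $j\le\beta k$. There is a constant $r>0$ such that moving a weight by at most $r$ multiplies the probability of any incident edge or non-edge by at least $\e^{-\beta}$. Turning $A$ into a clique can only help $S'$ to be a quasi-clique. Hence $\P(\cE_k)\ge r^jp_0^{j^2/2}\e^{-\beta jk}P$, and so $P\le n^{j/2}\P(\cE_k)$.
\item Suppose $\beta k<j\le(1-\beta)k$. Flatness of $S$, the Chernoff bound and \eqref{eq:rough} give
\[
P\le\exp\bigl(-J\tbinom k2+J\tbinom j2+\theta\epsilon k^2\bigr)\le n^{(1-\beta/2)j}\,\P(\cE_k)\,.
\]
\item Suppose $\ell\coloneqq k-j<\beta k$. Each vertex of $S'\setminus A$ needs at least $(\gamma-2\beta)k$ neighbors in $A$, so $P\le\e^{-\ell kD(\gamma-2\beta,p)}\le n^{-3\ell/2}$. There are at most $(kn)^\ell$ such sets $S'$.
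\end{itemize}
Adding these contributions,
\[
\E[Z^2]\le\E[Z]\Bigl(\mu_k\sum_{j\ge0}(k^2n^{-\beta/2})^j+\sum_{\ell\ge0}(kn^{-1/2})^\ell\Bigr)=(1+o(1))\,\E[Z]^2\,,
\]
so $Z>0$ whp. Taking $k=k_n$ gives $\qcn(G)\ge k_n$ whp. Since $\mu_{k_n+2}\le n^{-1/2+o(1)}$ by \eqref{eq:drop}, part (a) follows.

\step{A quadratic maximum}
Under the assumptions of part (b), we claim that
\begin{equation}\label{eq:laplace}
\P(\cE_k)=\e^{-J\binom k2+o(k)}\Bigl(\frac\pi{\lambda ak}\Bigr)^{k/2}\,.
\end{equation}
For the upper bound, fix $a'\in(|b|,a)$. There are $r,\zeta>0$ such that $p-\kappa(c+s,c+t)$ is at least $a'(s^2+t^2)+2bst$ when $|s|,|t|\le r$, and at least $\zeta$ otherwise. We integrate \eqref{eq:chernoff} according to the number $j$ of weights outside $[c-r,c+r]$. These weights contribute a factor of at most $\binom kj\e^{-\lambda\zeta j(k-1)/2}$, so the terms with $j>k/2$ are negligible. The other $\ell=k-j$ weights $c+s_i$ give the quadratic form
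\[
\bigl(a'(\ell-1)-b\bigr)\sum_is_i^2+b\Bigl(\sum_is_i\Bigr)^2\,.
\]
It has one eigenvalue $(a'+b)(\ell-1)$, and the others equal $a'(\ell-1)-b$. For $j\le k/2$, the resulting Gaussian integral is at most $k^{O(j+1)}(\pi/(\lambda a'k))^{k/2}$. Summing over $j$ and letting $a'\to a$ gives the upper bound in \eqref{eq:laplace}.

For the lower bound, define a law $\Q$ on the data of $[k]$ as follows. The weights are independent normal variables with mean $c$ and variance $\sigma^2=1/(2\lambda ak)$, conditioned to lie in $[0,1]$. Independently, the graph is uniform among those with $\lceil\gamma\binom k2\rceil$ edges. Since $\Q(\cE_k)=1$, Jensen's inequality and Stirling's formula give
\[
\log\P(\cE_k)\ge-\E_\Q\Bigl[\log\frac{d\Q}{d\P}\Bigr]=\frac k2\log(2\pi\e\sigma^2)-\binom k2\E_\Q[D(\gamma,p_{12})]+o(k)\,.
\]
As $D(\gamma,x)=J+\lambda(p-x)+O((p-x)^2)$, we have $\E_\Q[D(\gamma,p_{12})]=J+(1+o(1))/k$. This proves \eqref{eq:laplace}.

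Finally, \eqref{eq:laplace} gives $k^{-1}\log\mu_k=\frac J2(w_n+1-k)+o(1)$ whenever $k\sim2\log(n)/J$. So $\mu_k\to0$ for $k=\lceil w_n+1+\epsilon\rceil$, and $\mu_k\to\infty$ for $k=\lfloor w_n+1-\epsilon\rfloor$. Markov's inequality and the second moment bound above now give part (b).\qed

\end{document}
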